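# Differentiating Dissipative Legacy Solvers by Revisiting Polylogarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network together with a legacy solver requires the gradient of a long black-box iteration. The control variate forward gradient of Arisaka and Li lowers the variance with a surrogate model, but each sample repeats all $K$ solver steps. We ask how many steps have to be revisited. We consider solvers that can be restarted for a single step, and whose step Jacobians match one known dissipative linear surrogate up to an error $\rho<1$ relative to its dissipation. Fix $\rho$ and a small root-mean-square error $\epsilon$, measured relative to the loss gradient at the solver's output. As $K\to\infty$, the answer in the worst case over dimensions is $(\log K)^{\log_2\log(1/\epsilon)+O_\rho(1)}$. If $\rho^{2^{h+1}}<\epsilon\le(\rho/11)^{2^h}$ for an integer $h\ge1$, it is $(\log K)^{h+o(1)}$. The upper bound comes from a biased estimator that uses this many exact Jacobian–vector products for symmetric Jacobians, and $d$ times as many for general Jacobians in dimension $d$. The lower bound covers adaptive randomized estimators that read whole Jacobians, even when the solver is gradient descent on a smooth strongly convex function.

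## 1 Introduction

A learned component of a simulation often works best when it is trained through the solver that will use it (Um et al., 2020; Arisaka & Li, 2023). This requires differentiating an iteration of $K$ steps, where $K$ grows as the mesh is refined. There are two standard approaches.

The first is reverse mode. It is exact, but it needs the transposed Jacobian of every step, and every iterate must be stored or recomputed.

The second is forward mode, which needs only perturbed runs of the solver. Arisaka & Li (2024) combine it with a surrogate $\hat f$ of the solver $f$. For a Rademacher vector $v\in\mathbb R^d$, their estimator
$$h_v=\big((\nabla f-\nabla\hat f)\cdot v\big)v+\nabla\hat f \tag{1}$$
is unbiased with variance $(d-1)\|\nabla f-\nabla\hat f\|^2$. As future work, they suggest surrogates built from a simplified version of the solver.

Both approaches visit all $K$ steps a second time. In (1), a better surrogate reduces the number of samples but never the length of a sample. We show that a simplified solver can reduce this length exponentially, even when it is accurate only up to a constant factor, and we find the limit of this reduction.

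Our contributions concern restartable solvers with a $\rho$-accurate linear surrogate (Definition 3.1), for fixed $\rho<1$ and fixed error $\epsilon$.

1. In Section 3, we construct an estimator that attains any error $\epsilon>\rho^{2^{h+1}}$ by revisiting $(\log K)^h(\log\log K)^{O(1)}$ steps, in every dimension.
2. In Section 4, we prove that error $\epsilon\le(\rho/11)^{2^h}$ requires $\Omega((\log K)^h)$ steps once the dimension exceeds a power of $\log K$. For small $\rho$, each squaring of the error therefore costs one more factor of $\log K$.
3. In Section 5, we verify the assumption for nonlinear Poisson solvers, uniformly in the mesh size.

## 2 Related Work

**Forward Gradients and Control Variates.** Estimator (1) builds on the forward gradient (Baydin et al., 2022), and a control variate of the same form appears in SEGA (Hanzely et al., 2018). These methods treat the solver as a single function. The cost of working without transposes is studied by Dereziński et al. (2026) and Halikias et al. (2026). Theorem 4.1(c) is an elementary instance of that known obstruction.

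**Differentiating Long Iterations.** Checkpointing saves memory but differentiates every step (Griewank & Walther, 2000). Random truncation (Tallec & Ollivier, 2017) and randomized backpropagation (Oktay et al., 2021; Bakong et al., 2026) exchange cost for variance. The closest sampling result we know is that of Eisenmann et al. (2019), who solve dissipative equations with time-irregular coefficients from random time points. Their rates for evolution equations assume extra regularity of the solution. We make no such assumption, and we know of no earlier bound for our class that is sublinear in $K$ uniformly in the surrogate.

**Tools.** We borrow the truncation weights of Babenko (1958), random dyadic grids (Nazarov et al., 2003), the ladder decomposition of random walks, and the Rademacher–Menshov splitting of a triangular matrix (see Kwapień & Pełczyński, 1970). Doubling the order at each stage is the idea behind Wigner's $2n+1$ rule and Newton iteration on trees (Esparza et al., 2010). The variance obstacle that we meet is related to the unboundedness of matrix paraproducts (Nazarov et al., 2002; Mei, 2006). The lower bound uses the secret sharing scheme of Benaloh & Leichter (1988), and its counting step resembles bounds for universal trees (Czerwiński et al., 2019).

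## 3 Method: Sparse Revisiting

The solver computes $x_0=\theta\in\mathbb R^d$ and $x_t=\Phi_t(x_{t-1})$ for $1\le t\le K$, with differentiable steps. For a known loss $\mathcal L$, let $f(\theta)=\mathcal L(x_K)$. Then
$$\nabla f(\theta)=J_1^\top\cdots J_K^\top u,\qquad J_t=\Phi_t'(x_{t-1}),\qquad u=\nabla\mathcal L(x_K).$$
Throughout, $K\ge16$, logarithms have base 2, and matrix norms are operator norms.

**Definition 3.1 (Accurate surrogate).** Let $A$ be symmetric with $0\prec A\preceq I$, and put $G=I-A$. The step $x\mapsto Gx$ is a *$\rho$-accurate surrogate* if
$$\|A^{-1/2}(\Phi_t'(x)-G)A^{-1/2}\|\le\rho\qquad\text{for all }t,x.$$
The solver is *symmetric* if every $\Phi_t'(x)$ is symmetric.

For a symmetric solver, the condition reads $(1-\rho)A\preceq I-\Phi_t'\preceq(1+\rho)A$. The eigenvalues of $A$ may be arbitrarily small, and $J_t$ may change abruptly between steps.

**Definition 3.2 (Estimator).** A *probe* returns $J_tv$ for a chosen $t$ and $v$, and is said to *revisit* step $t$. An estimator knows $A,\rho,K,u$ and the iterates. It makes probes, possibly adaptively and at random, and outputs $\tilde g$. It has *error $\epsilon$* on a class of solvers if $\mathbb E\|\tilde g-\nabla f(\theta)\|^2\le\epsilon^2\|u\|^2$ for each of them.

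A probe is the limit of $(\Phi_t(x_{t-1}+sv)-x_t)/s$ as $s\to0$, so it corresponds to running the unmodified solver for one step. We count exact probes. The original run and arithmetic with the surrogate are not counted.

One sample of (1) costs $K$ probes, whatever $\hat f$ is. With the fixed surrogate gradient $G^Ku$, many samples can be needed. For $A=I/K$ and $J_t=G+\rho A$, we have $\|\nabla f-G^Ku\|\ge\rho\|u\|/e$. Averaging independent samples to error $\epsilon$ then takes at least $K(d-1)\rho^2/(e\epsilon)^2$ probes.

Our method expands the gradient as $\sum_j\rho^jg_j$, where $g_j$ collects the interactions of $j$ deviations from the surrogate. It samples the time of the middle deviation, and then samples around that time at each of the $O(\log K)$ scales. At most half of the deviations lie on either side, so recursion gives a cost of about $(\log K)^{\lfloor\log j\rfloor}$.

The main difficulty is the variance. Contributions from different scales can align, and their direct bound grows by a power of $\log K$ at every order. We remove this growth with a filter that damps the aligned contributions and barely changes the mean (Lemma A.3).

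> **Algorithm 1: Sparse revisiting**
>
> **Input:** $A,\rho,K,\epsilon,h$. Set $m=2^{h+1}$.
>
> **Sampling:** For each $1\le j<m$, draw a shifted dyadic grid. Draw the random choices for $(\log\log K)^{O(1)}$ independent copies of the matrix $Y_j(t)$ of Lemma A.4, each at a uniform time $t$.
>
> **Forward computation:** Run the solver, saving iterates only at the selected steps. Compute $u$.
>
> **Backward computation:** Set $\tilde g_0=G^Ku$. Let $\tilde g_j$ be the average of the copies of $Y_j(t)_{00}u$.
>
> **Output:** $\tilde g=\sum_{j<m}(\rho^j-\rho^{2m-j})\tilde g_j$.

**Theorem 3.3 (Upper bound).** *Let $0<\rho<1$, let $h\ge0$ be an integer, and let $\epsilon>\rho^{2^{h+1}}$. There is $C=C(\rho,\epsilon,h)$ such that Algorithm 1 has error $\epsilon$ on all solvers with a $\rho$-accurate surrogate and revisits at most*
$$q=C(\log K)^h(\log\log K)^C$$
*steps, all selected before the run. It needs at most $q$ probes for symmetric solvers and at most $dq$ probes in general.*

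The proof is in Appendix A.1. The constant depends on neither the dimension nor the condition number of $A$. Since the steps are selected in advance, no part of the trajectory is recomputed.

## 4 Analysis

### 4.1 Lower Bounds

**Theorem 4.1 (Lower bounds).** *In each case below, there are $A$ and $u$ for which every estimator with error $\epsilon$ obeys the stated bound on some solver with $\rho$-accurate surrogate $I-A$.*

*(a) (**Symmetric solvers**) Let $0<\rho<1$, let $h\ge1$ be an integer, and suppose $\epsilon\le(\rho/11)^{2^h}$, $K\ge2^h$ and $d\ge(2^h+1)(\log K)^{2^h-1}$. On the class of symmetric solvers, the expected number of revisited steps is at least*
$$\epsilon\left(\frac13\left\lfloor\frac{\log K}{h}\right\rfloor\right)^{h}, \tag{2}$$
*even if a probe returns the whole matrix $J_t$.*

*(b) (**Gradient descent**) Under the same conditions, restrict the class to $\Phi_t(x)=x-\nabla\varphi(x)$ with $\varphi\in C^\infty$ and $(1-\rho)A\preceq\nabla^2\varphi\preceq(1+\rho)A$. Then (2) bounds from below the expected number of evaluations of $(\varphi,\nabla\varphi,\nabla^2\varphi)$, even at arbitrary points.*

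*(c) (**Nonsymmetric solvers**) If $0<\rho<1$ and $\epsilon\le\rho/4$, the general class requires at least $(d-1)/2$ probes in the worst case.*

*(d) (**Inaccurate surrogate**) If $\rho=1$ and $\epsilon\le1/4$, the expected number of revisited steps is at least $K/2$.*

The proofs are in Appendix A.2. Part (a) shows that neither adaptivity nor access to transposes lowers the exponent $h$. It also covers any further surrogate trained on the probes, since training is part of the estimator. Part (b) shows that the difficulty persists when the same map is applied at every step. Parts (c) and (d) explain the factor $d$ and the condition $\rho<1$ in Theorem 3.3.

### 4.2 The Optimal Exponent

Let $Q(K)$ be the smallest number of revisited steps that suffices for error $\epsilon$ for all $d$, $A$ and $u$.

**Corollary 4.2 (Exponent).** *Fix $0<\rho<1$ and $0<\epsilon\le(\rho/11)^2$. As $K\to\infty$,*
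$$\left\lfloor\log\frac{\log(1/\epsilon)}{\log(11/\rho)}\right\rfloor-o(1)\;\le\;\frac{\log Q(K)}{\log\log K}\;\le\;\left\lfloor\log\frac{\log(1/\epsilon)}{\log(1/\rho)}\right\rfloor+o(1).$$
*In particular, $Q(K)=(\log K)^{h+o(1)}$ if $\rho^{2^{h+1}}<\epsilon\le(\rho/11)^{2^h}$ for an integer $h\ge1$. The same bounds hold for the number of probes on symmetric solvers.*

This follows by taking the two floors as $h$ in Theorems 4.1(a) and 3.3. For $\rho<1/11$, the floors differ by at most one, and every integer $h\ge1$ occurs as the exact exponent.

Unbiased estimators cannot do as well. Suppose one revisited at most $(\log K)^c$ steps and had variance at most $(\log K)^c\|u\|^2$ in every dimension. Averaging would reach any fixed error with $O((\log K)^{2c})$ steps, which contradicts (2) for $h>2c$.

## 5 Application: Nonlinear Poisson Solvers

**Problem setting.** Let $B$ be the discrete gradient on a rectangular grid with Dirichlet boundary conditions, and let
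$$\varphi(x)=\sum_i\psi_i((Bx)_i)-b\cdot x,\qquad 0<a_-\le\psi_i''\le a_+,\quad a_-<a_+ .$$
Put $\bar a=(a_-+a_+)/2$. The legacy solver is the Richardson iteration $\Phi(x)=x-\omega\nabla\varphi(x)$ with $0<\omega\le1/(\bar a\|B\|^2)$. A meta-solver supplies the initial guess $\theta$.

**Surrogate.** Take the constant-coefficient operator $A=\omega\bar aB^\top B$, whose matrix functions can be applied by fast sine transforms. Since $\Phi'-G=-\omega B^\top\operatorname{diag}(\psi_i''-\bar a)B$, the solver is symmetric and
$$\rho=\frac{a_+-a_-}{a_++a_-}<1 .$$

**Results.** Theorem 3.3 gives the gradient with respect to the initial guess, to any fixed error, from polylogarithmically many probes. This holds for every finite contrast $a_+/a_-$, uniformly in the mesh. The $\psi_i$ may also depend arbitrarily on $t$, which covers explicit time stepping for nonlinear diffusion.

## 6 Conclusion

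For restartable solvers with a $\rho$-accurate linear surrogate, the $K$ steps repeated by the control variate forward gradient can be reduced to a power of $\log K$ at any fixed error. We determined this power exactly on the ranges of Corollary 4.2, and up to an additive $O_\rho(1)$ in general.

The results are asymptotic, and we have not tested the method numerically. Its constants grow rapidly as $\epsilon\to0$, and its error is relative to $\|u\|$, which may be much larger than $\|\nabla f\|$. The hard instances in Theorem 4.1(a) and (b) have rapidly changing Jacobians, so smoother solvers may be easier. For nonsymmetric solvers, a polylogarithmic gap remains in the number of probes. Closing it, and locating the exact errors at which the exponent jumps, are left for future work.

## A Appendix: Proofs

Normalize $\|u\|=1$, put $S=A^{1/2}$, and reverse time by writing
$$M_t=J_{K+1-t}^\top=G+\rho SE_tS,\qquad\|E_t\|\le1.$$
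Thus $\nabla f=M_K\cdots M_1u$. A product with $E_t$ or $E_t^\top$ costs one probe for symmetric solvers and at most $d$ probes in general.

### A.1 Proof of Theorem 3.3

We use four lemmas. Define $g_j$ by
$$g(z)=(G+zSE_KS)\cdots(G+zSE_1S)u=\sum_{j\ge0}z^jg_j .$$

**Lemma A.1 (Truncation).** *Each factor of $g(z)$ is a contraction for $|z|\le1$, and for $m\ge1$,*
$$\Big\|\nabla f-\sum_{j<m}(\rho^j-\rho^{2m-j})g_j\Big\|\le\rho^m .$$

*Proof.* For complex unit vectors $x,y$, Cauchy–Schwarz and $G+S^2=I$ give
$$|x^*(G+zSE_tS)y|\le\|G^{1/2}x\|\|G^{1/2}y\|+\|Sx\|\|Sy\|\le1 .$$
Hence $\|g(z)\|\le1$ on the unit circle. The difference in the lemma is $\rho^m\sum_j\rho^{|j-m|}g_j$. This sum is the average of $z^{-m}g(z)$ against the Poisson kernel $\sum_{k\in\mathbb Z}\rho^{|k|}z^k$, which is a probability density on the circle. ∎

Fix $j\ge1$ and $\eta\in\{1/2,1/4,\dots\}$. We next express $g_j$ on a dyadic grid.

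Let $n$ be least with $2^{n-1}\ge K$. Draw $\varsigma$ uniformly from $\{0,\dots,2^{n-1}-1\}$, and let $\Omega=\{1-\varsigma,\dots,2^n-\varsigma\}$. Set $E_t=0$ outside $\{1,\dots,K\}$. For each *level* $1\le i\le n$, let $I_i(t)$ be the dyadic subinterval of $\Omega$ of length $N_i=2^{n+1-i}$ that contains $t$. Let $c_i=c_i(t)$ be the last point of its left half. Put $I_0(t)=\Omega$ and $\tau_r=\lfloor\eta^rK\rfloor$. Define
$$\begin{aligned}
\alpha_0(t)&=2^{n/2}SG^{t-1}&&\text{if }\tau_j<t\le K,\\
\beta_0(t)&=2^{n/2}SG^{K-t}&&\text{if }1\le t\le K-\tau_j,\\
\alpha_i(t)&=\sqrt{N_i}\,SG^{t-c_i-1}&&\text{if }t-c_i-1\ge\lfloor\eta N_i\rfloor,\\
\beta_i(t)&=\sqrt{N_i}\,SG^{c_i-t}&&\text{if }c_i-t\ge\lfloor\eta N_i\rfloor,
\end{aligned}$$
and let these matrices be zero otherwise. Let $X(t)$ be the block matrix $(\beta_i(t)E_t\alpha_k(t))_{0\le i,k\le n}$. Applying $X(t)$ or $X(t)^\top$ takes one product with $E_t$ or $E_t^\top$.

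Give $\Omega$ the uniform probability measure. Let $\mathcal H\subset L^2(\Omega;(\mathbb R^d)^{n+1})$ consist of the $\xi$ whose component $\xi_i$ is constant on each interval $I_i(t)$. The orthogonal projection $\mathcal P$ onto $\mathcal H$ averages component $i$ over $I_i(t)$. Let $\Pi_i$, $\Pi_{>i}$ and $\Pi_{\le i}$ keep the indicated components. On $\mathcal H$, define
$$\mathcal X=\mathcal PX,\qquad \mathcal R_b=\sum_{i=0}^n\Pi_i\mathcal X(\Pi_{>i}\mathcal X)^{b-1}\Pi_{\le i}\quad(b\ge1).$$
We identify $\Pi_0\mathcal H$ with $\mathbb R^d$.

**Lemma A.2 (Dyadic form).** *We have $\|X(t)\|\le4\eta^{-j}+2/\eta$, and*
$$\big(\mathbb E_\varsigma\|g_j-(\mathcal R_j)_{00}u\|^2\big)^{1/2}\le2j\sqrt{2\eta}+j(10\sqrt\eta)^{1/2}.$$

*Proof.* For $\lambda\in(0,1]$, the numbers $\lambda(1-\lambda)^{r-1}$, $r\ge1$, are nonincreasing and sum to 1. Hence $\|AG^{r-1}\|\le1/r$ and $\|SG^{r-1}\|^2\le1/r$. Since $2^n<4K$, this gives $\|\alpha_0\|^2,\|\beta_0\|^2\le4\eta^{-j}$.

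The norms of $\sum_{i\ge1}\alpha_i^2$ and $\sum_{i\ge1}\beta_i^2$ are at most $\sup_\lambda\sum_iN_i\lambda(1-\lambda)^{2\lfloor\eta N_i\rfloor}$. The terms with $\eta N_i<1$ contribute at most $1/\eta$. So do the others, because $x\lambda(1-\lambda)^{2x}\le\sum_{x\le r<2x}\lambda(1-\lambda)^r$ for $x=1,2,4,\dots$. The bound on $X$ follows.

On sequences indexed by $1,\dots,K$, with the unnormalized $\ell^2$ norm, define
$$(\mathcal Ix)_t=SG^{t-1}x,\quad \mathcal Ow=\sum_tSG^{K-t}w_t,\quad(\mathcal Ww)_t=\sum_{s<t}AG^{t-s-1}w_s,\quad(Ew)_t=E_tw_t .$$
Diagonalizing $A$ shows that the first three are contractions, and so is $E$. Expanding $g(z)$ gives $g_j=\mathcal OE(\mathcal WE)^{j-1}\mathcal Iu$.

*The two ends.* Let $\chi_r$ keep the times $t>K-\tau_r$. We have $\tau_{r+1}\le\eta\tau_r$. Summing squared block norms gives $\|\chi_1\mathcal I\|^2\le2\eta$ and, when $\tau_{r+1}>0$,
$$\|\chi_{r+1}\mathcal W(I-\chi_r)\|^2\le\frac{\tau_{r+1}}{\tau_r-\tau_{r+1}}\le2\eta .$$
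By induction, $\|\chi_j(\mathcal WE)^{j-1}\mathcal I\|\le j\sqrt{2\eta}$. Deleting the last $\tau_j$ blocks of $\mathcal O$ therefore changes $g_j$ by at most $j\sqrt{2\eta}$. The transposed, time-reversed argument then deletes the first $\tau_j$ blocks of $\mathcal I$ at the same cost. Call the results $\mathcal O'$ and $\mathcal I'$.

*The kernel.* Put
$$(\mathcal W'w)_t=\sum_{i\ge1}\alpha_i(t)\frac1{N_i}\sum_{s\in I_i(t)}\beta_i(s)w_s .$$
By construction, $(\mathcal R_j)_{00}=\mathcal O'E(\mathcal W'E)^{j-1}\mathcal I'$. Each pair $s<t$ lies in opposite halves of exactly one dyadic interval. Thus $\mathcal W'$ is $\mathcal W$ with some pairs deleted, and it is also a contraction.

A pair is deleted at length $N$ only if $N>t-s$ and one of at most $\min(t-s,2\eta N)$ specified integers ends the left half of an interval of that length. Each integer does so with probability at most $2/N$. Summing over powers of two, the probability of deletion is at most
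$$\sum_{N>t-s}\frac2N\sqrt{2\eta N(t-s)}\le10\sqrt\eta .$$
In each eigencoordinate, the kernel of $\mathcal W$ is nonnegative with row and column sums at most 1. Jensen's inequality gives $\mathbb E\|(\mathcal W-\mathcal W')w\|^2\le10\sqrt\eta\|w\|^2$ for fixed $w$. Finally,
$$(\mathcal WE)^{j-1}-(\mathcal W'E)^{j-1}=\sum_{a+b=j-2}(\mathcal W'E)^a(\mathcal W-\mathcal W')E(\mathcal WE)^b ,$$
and in each term the input to $\mathcal W-\mathcal W'$ does not depend on $\varsigma$. ∎

Now fix $\varsigma$. Let $\ell=\lceil\log(n+1)\rceil$ and take an integer $p\ge\ell$. We write $a\lesssim b$ for $a\le Cp^Cb$, where $C$ depends only on $j$ and $\eta$.

Place the levels $0,\dots,n$ in order at the leaves of a binary tree of depth $\ell$. Each pair $i<k$ is split by exactly one block $Q$ of this tree, with $i$ in its lower half $Q^-$ and $k$ in its upper half $Q^+$. Choose one of the $\ell$ depths uniformly and give its blocks independent uniform signs. Let $\sigma_i$ be the block's sign on lower halves and zero on upper halves. Define $\sigma'_i$ in the opposite way. With $\Sigma=\sum_i\sigma_i\Pi_i$ and $\Sigma'=\sum_i\sigma_i'\Pi_i$, we have
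$$\Pi_{>i}=\ell\,\mathbb E[\sigma_i\Sigma'] . \tag{3}$$
In particular, the lower triangular part of an operator $\mathcal A$ is $\mathcal A-\ell\,\mathbb E[\Sigma\mathcal A\Sigma']$, and its norm is at most $(\ell+1)\|\mathcal A\|$.

A *symbol of cost $q$* for an operator $\mathcal A$ on $\mathcal H$ is a family of random block matrices $Y(t)$, with means $\bar Y(t)$, such that:

- $\|Y(t)\|\lesssim1$ surely;
- $\|\mathcal P\bar Y-\mathcal A\|\lesssim2^{-p}$ on $\mathcal H$;
- once the random choices are fixed, $Y(t)$ and $Y(t)^\top$ can be applied with $\lesssim q$ products with matrices $E_s$ or $E_s^\top$, at times $s$ determined by $t$ and those choices.

The random choices never depend on the solver. A symbol is *adapted* if multiplication by $\bar Y$ maps $\mathcal H$ into itself.

**Lemma A.3 (Damping).** *If a block lower triangular operator $\mathcal A$ has a symbol of cost $q$, then it has an adapted symbol of cost $nq$.*

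*Proof.* Let $Y$ be the symbol, with $\|Y\|\le\kappa\lesssim1$. Given $t$, draw independent uniform $t_i\in I_i(t)$ and independent copies $Y^{(i)}$ of $Y$. Put
$$L_i=\Pi_iY^{(i)}(t_i)\Pi_{\le i},\qquad L=\sum_iL_i .$$
On $\mathcal H$, the mean $\bar L$ acts as the lower triangular part of $\mathcal P\bar Y$. Hence $\|\bar L-\mathcal A\|\lesssim2^{-p}$. However, the direct bound on $\|L\|$ is only $\kappa\sqrt{n+1}$. We therefore define
$$T=\frac{\kappa^2}2I+\sum_{k<i}L_iL_k^\top,\qquad\gamma=\frac1{6\ell^2\kappa^2},\qquad D=(I+\gamma T)^{-1},\qquad F=I-D=\gamma TD,$$
and take as the new symbol
$$Y^\sharp=(I-F^p)L=\sum_{a=0}^{p-1}F^aDL .$$

*Norm.* The matrix $\sum_iL_iL_i^\top$ is block diagonal with norm at most $\kappa^2$, so
$$T+T^\top\succeq LL^\top . \tag{4}$$
For $y=Dx$, we get $\|x\|^2=\|y\|^2+2\gamma\langle Ty,y\rangle+\|Fx\|^2$. Thus $\|D\|,\|F\|\le1$. For $y=DLx$, (4) gives
$$\|y\|^2+\frac\gamma2\|L^\top y\|^2\le\langle x,L^\top y\rangle\le\frac\gamma2\|L^\top y\|^2+\frac{\|x\|^2}{2\gamma}.$$
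Hence $\|DL\|\le\sqrt3\,\ell\kappa$ and $\|Y^\sharp\|\le\sqrt3\,p\ell\kappa\lesssim1$.

*Mean.* Let $t$ be uniform, and let $\mathcal G_i$ be the $\sigma$-field generated by $I_i(t),L_0,\dots,L_i$. Let $\mathcal H^+\supset\mathcal H$ be the $L^2$ space of random vectors whose component $i$ is $\mathcal G_i$-measurable. The matrices $L,T,D,F$ are block lower triangular with $\mathcal G_i$-measurable row $i$, so they preserve $\mathcal H^+$. The law of $(L_0,\dots,L_i)$ given $t$ depends only on $I_i(t)$. Therefore $\mathbb E[\,\cdot\mid t]$ maps $\mathcal H^+$ into $\mathcal H$, and $Y^\sharp$ is adapted.

For the same reason, given $\mathcal G_r$, the time $t$ is uniform on $I_r(t)$, and so is $t_i$ for each $i>r$. The matrices $Y^{(i)}(t_i)$, $i>r$, thus have a common conditional law. If $\zeta$ is $\mathcal G_r$-measurable and supported on levels at most $r$, summing over rows gives
$$\mathbb E\sum_{i>r}\|L_i\zeta\|^2\le\kappa^2\,\mathbb E\|\zeta\|^2 . \tag{5}$$

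Let $\Lambda<\infty$ be the norm of $T$ on $\mathcal H^+$, and write
$$T=\frac{\kappa^2}2I+\sum_Q\Pi_{Q^+}LL^\top\Pi_{Q^-}.$$
For $\xi\in\mathcal H^+$, apply (5) with $r=\max Q^-$ and $\zeta=L^\top\Pi_{Q^-}\xi$. By (4), $\mathbb E\|\zeta\|^2\le2\Lambda\,\mathbb E\|\Pi_{Q^-}\xi\|^2$. The blocks at one depth are disjoint, so their sum has norm at most $\kappa\sqrt{2\Lambda}$. Consequently,
$$\Lambda\le\frac{\kappa^2}2+\ell\kappa\sqrt{2\Lambda}\le\frac{\kappa^2}2+\ell^2\kappa^2+\frac\Lambda2,$$
and $\Lambda\le3\ell^2\kappa^2$. On $\mathcal H^+$, it follows that $F=\gamma TD$ has norm at most $1/2$ and that $L=(I+\gamma T)DL$ has norm at most $3\ell\kappa$. By Jensen's inequality, $\|\bar Y^\sharp-\bar L\|\le3\ell\kappa\,2^{-p}$ on $\mathcal H$.

*Cost.* We compute $y=Dx$ by forward substitution, starting from $z_0=0$:
$$\Pi_iy=\frac{\Pi_ix-\gamma L_iz_i}{1+\gamma\kappa^2/2},\qquad z_{i+1}=z_i+L_i^\top\Pi_iy .$$
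This applies each $L_i$ and $L_i^\top$ once. Reversing the order computes $D^\top x$. So $Y^\sharp$ and its transpose need $O(pn)$ applications of the original symbol or its transpose. ∎

**Lemma A.4 (Doubling).** *For $1\le b\le j$, the operator $\mathcal R_b$ has a symbol $Y_b$ of cost $n^{\lfloor\log b\rfloor}$.*

*Proof.* Let $\mathcal R'_b$ be defined like $\mathcal R_b$, with $\mathcal X^*=\mathcal PX^\top$ in place of $\mathcal X$. We treat both families together, by induction on $k=\lfloor\log b\rfloor$.

For $a\ge1$, we have the ladder identity
$$(\Pi_{>i}\mathcal X)^a\Pi_{\le i}=\sum_{b_1+\dots+b_r=a}\mathcal R_{b_r}\cdots\mathcal R_{b_2}\Pi_{>i}\mathcal R_{b_1}\Pi_{\le i}, \tag{6}$$
where the sum is over compositions of $a$. To see this, expand the left side over sequences of levels $i_0,\dots,i_a$ with $i_0\le i<i_1,\dots,i_a$. Cut at the first position where $\min(i_1,\dots,i_a)$ is attained, and repeat on the remaining positions. Each piece ends at or above its starting level, and its interior lies strictly above its end. These are exactly the sequences that occur in the operators $\mathcal R$. Conversely, the cutting rule recovers the pieces from any such concatenation.

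Write $b-1=a+a'$ with $a,a'<2^k$. Then
$$\mathcal R_b=\sum_i\big[(\Pi_{>i}\mathcal X^*)^{a'}\Pi_i\big]^*\,\mathcal X\,\big[(\Pi_{>i}\mathcal X)^a\Pi_{\le i}\big].$$
Apply (6), or its version for $\mathcal X^*$, to each bracket with a positive exponent. Apart from the leftmost $\Pi_i$, each resulting term has at most three projections that depend on $i$. Replace them using independent copies of (3) and $\Pi_{\le i}=I-\Pi_{>i}$. Summing over $i$ turns the scalars $\sigma_i$ into matrices $\Sigma$ on the left.

Thus $\mathcal R_b$ is a sum of boundedly many terms $\pm\ell^c\,\mathbb E[\mathcal B^*\mathcal X\mathcal C]$ with $c\le3$. Here $\mathcal B$ and $\mathcal C$ are products of boundedly many sign matrices and operators $\mathcal R_s$ or $\mathcal R'_s$ with $s<2^k$. For $k=0$, no such operator occurs. For $k\ge1$, each has an adapted symbol of cost $n^k$, by induction and Lemma A.3.

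At time $t$, draw the signs, replace each such operator by an independent copy of its adapted symbol, and replace $\mathcal X$ by $X(t)$. The resulting matrix has norm $\lesssim1$ and cost $\lesssim n^k$. Given the signs, independence shows that each product has mean $\bar B^\top X\bar C$, where $\bar B$ and $\bar C$ are the products of the means. They preserve $\mathcal H$, and by telescoping they are within $\lesssim2^{-p}$ of $\mathcal B$ and $\mathcal C$. For $\xi,\zeta\in\mathcal H$,
$$\langle\zeta,\bar B^\top X\bar C\xi\rangle=\langle\bar B\zeta,\mathcal X\bar C\xi\rangle .$$
This gives the required bound on the mean. The argument for $\mathcal R'_b$ is the same. ∎

*Proof of Theorem 3.3.* Put $m=2^{h+1}$ and $\delta=(\epsilon-\rho^m)/(3m)$. For each $1\le j<m$, choose $\eta$ so that the error in Lemma A.2 is at most $\delta$.

For uniform $t\in\Omega$, the vector $Y_j(t)_{00}u$ has norm at most $Cp^C$, and its mean is within $Cp^C2^{-p}$ of $(\mathcal R_j)_{00}u$. Choose $p_0$ so that $Cp^C2^{-p}\le\delta$ for all $p\ge p_0$, and set $p=\max(\ell,p_0)=O(\log\log K)$. The average $\tilde g_j$ of $\lceil(Cp^C/\delta)^2\rceil$ independent copies then estimates $g_j$ with root-mean-square error at most $3\delta$.

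The weights in Lemma A.1 lie in $[0,1]$, so the total error is at most $\rho^m+3m\delta=\epsilon$. Since $\lfloor\log j\rfloor\le h$ and $n\le\log K+2$, the number of products is at most $C(\log K)^h(\log\log K)^C$ for a larger $C$. Their times depend only on the random choices. ∎

### A.2 Proof of Theorem 4.1

**(a)** We hide many independent signs in the gradient. Each can be read only from a particular pattern of steps, and a small set of steps contains few of these patterns.

*Construction.* Put $j=2^h$, $w=\lfloor(\log K)/h\rfloor$, $K'=2^{\lfloor\log K\rfloor}$ and $\rho_0=4e\rho/11<\rho$. Take the complete binary tree of height $h$, with leaves $1,\dots,j$ from left to right. A *label* $\nu$ assigns to each internal node $v$ of depth $r$ a length
$$N_v\in\{K'2^{-i}:rw\le i<(r+1)w\}.$$
All lengths are at least 2, and a child's length is at most half its parent's. There are $W=w^{j-1}$ labels.

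All matrices are block diagonal, with one block for each label. Unused coordinates have $A=I$ and $E_t=0$. A block has basis $e_0,\dots,e_j$, and $Ae_a=\lambda_ae_a$. We set $\lambda_0=\lambda_j=1/K$. For $0<a<j$, we set $\lambda_a=1/N_v$, where $v$ is the lowest common ancestor of leaves $a$ and $a+1$. Each internal node occurs in this way exactly once.

For a node $v$, a dyadic interval $H$ and a sign $\sigma$, define the procedure $\mathrm{Share}(v,H,\sigma)$:

- If $v$ is leaf $a$, set $E_t=\sigma(e_ae_{a-1}^\top+e_{a-1}e_a^\top)$ on this block for every $t\in H$.
- Otherwise, cut $H$ into dyadic intervals $I$ of length $N_v$, with left and right halves $I^-$ and $I^+$. For each $I$, draw a fresh uniform sign $r_I$. Call $\mathrm{Share}(v_{\rm left},I^-,r_I)$ and $\mathrm{Share}(v_{\rm right},I^+,\sigma r_I)$.

Independently for each label, draw a uniform sign $s_\nu$ and call $\mathrm{Share}(\mathrm{root},\{1,\dots,K'\},s_\nu)$. Set $E_t=0$ for $t>K'$, and let $M_t=G+\rho_0SE_tS$. The solver has linear steps with these Jacobians and starts at $\theta=0$, so its iterates reveal nothing. The loss is $\mathcal L(x)=u\cdot x$, where $u$ equals $W^{-1/2}e_0$ on each block.

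A *pattern* for a leaf call is one time in $H$. A pattern for an internal call is the union of patterns for the two calls made on one interval $I$. By induction, the product of the signs on a pattern is the sign passed to the call. A second induction shows that the root call has $K'\prod_v(N_v/4)$ patterns, with the product taken over internal nodes.

*The gradient depends on each sign.* On block $\nu$, let $Z_\nu=s_\nu\,e_j^\top M_K\cdots M_1e_0$. By Lemma A.1, $|Z_\nu|\le1$. Moreover, $Z_\nu$ is a polynomial in independent uniform signs with nonnegative coefficients, and every monomial has mean 0 or 1. We may therefore bound its mean from below by keeping only some terms.

For a root pattern $t_1<\dots<t_j$, keep the term that moves from $e_{a-1}$ to $e_a$ at time $t_a$ and otherwise stays put. Its signs multiply to $s_\nu^2=1$. Its moves contribute $\rho_0^jK^{-1}\prod_vN_v^{-1}$. Since $(1-1/N)^{N-1}\ge1/e$, waiting contributes at least $1/e$ at each of the $j-1$ interior coordinates, and at least $1/e$ at the two ends together. Hence
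$$\mathbb EZ_\nu\ge\frac{K'}K\,4^{1-j}e^{-j}\rho_0^j\ge2(\rho/11)^j\ge2\epsilon . \tag{7}$$

*A sign is hidden unless a pattern is read.* Fix a set $P$ of times. We claim that if $P$ contains no pattern for a call, we can flip the sign passed to it, together with a fixed set of signs $r_I$ drawn inside it, without changing any $E_t$ with $t\in P$.

At a leaf this is clear, because $P\cap H=\emptyset$. At an internal node, for each $I$, at least one of the two subcalls has no pattern in $P$. If the right one has none, keep $r_I$. Otherwise, flip $r_I$. Only a subcall without a pattern then receives a changed sign, and induction applies.

Now condition on the estimator's seed and transcript, and let $P$ be the set of times it has read. Let $B_\nu$ be the event that $P$ contains no root pattern for $\nu$. On $B_\nu$, the flip preserves the distribution and the whole transcript, but reverses $s_\nu$. So $s_\nu$ is conditionally uniform on $B_\nu$.

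Let $y_\nu$ be $\sqrt W$ times the $e_j$ coordinate of the output on block $\nu$. The corresponding true value is $s_\nu Z_\nu$. By (7),
$$\mathbb E|y_\nu-s_\nu Z_\nu|\ge\mathbb E[(Z_\nu-s_\nu y_\nu)\mathbf 1_{B_\nu}]=\mathbb E[Z_\nu\mathbf 1_{B_\nu}]\ge2\epsilon-\Pr(B_\nu^c).$$
By Cauchy–Schwarz and the error guarantee, the average of the left side over labels is at most $\epsilon$. Thus
$$\frac1W\sum_\nu\Pr(B_\nu^c)\ge\epsilon . \tag{8}$$

*A small set contains patterns for few labels.* Fix $P$ and draw the label uniformly, so the lengths $N_v$ are independent. For a node of height $r$, let $\pi_r(H)$ be the probability that $P$ contains a pattern for a call at that node on $H$. We claim that
$$\pi_r(H)\le(3/w)^r|P\cap H| . \tag{9}$$
This is clear for $r=0$. For the inductive step, put $x(I)=(3/w)^{r-1}|P\cap I|$ and $\psi(I)=1-e^{-x(I)}$. Then $\pi_{r-1}(I)\le\min(1,x(I))\le\sqrt3\,\psi(I)$. Each admissible length has probability $1/w$, and the two subtrees are independent. A union bound gives
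$$\pi_r(H)\le\frac3w\sum_I\psi(I^-)\psi(I^+),$$
where the sum runs over all dyadic $I\subset H$ of length at least 2. Since $\psi(I^-)\psi(I^+)=\psi(I^-)+\psi(I^+)-\psi(I)$, the sum telescopes to at most $\sum_{t\in H}\psi(\{t\})\le x(H)$. This proves (9).

Combining (8) and (9) yields $\mathbb E|P|\ge\epsilon(w/3)^h$. The same bound therefore holds for some fixed choice of the signs. ∎

**(b)** Keep $A$, $u$ and $E_t$ from (a). Let $\theta$ be the vector $e_0$ of one block, so that the points $x_t=G^t\theta$ are distinct. Put $y_t=S(x-x_{t-1})$, and choose $R>0$ so that the sets $\{x:\|y_t\|\le R\}$ are disjoint. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 1 near 0 and equal to 0 on $[1,\infty)$. For $0<\gamma\le1$, put $\chi_\gamma(y)=\chi((\|y\|/R)^\gamma)$ and
$$\varphi(x)=\frac12x^\top Ax-\frac{\rho_0}2\sum_{t=1}^K\chi_\gamma(y_t)\,y_t^\top E_{K+1-t}\,y_t .$$

We have $\|\nabla\chi_\gamma(y)\|\le C\gamma/\|y\|$ and $\|\nabla^2\chi_\gamma(y)\|\le C\gamma/\|y\|^2$, where $C$ depends only on $\chi$. Hence, for small $\gamma$,
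$$\|S^{-1}(\nabla^2\varphi-A)S^{-1}\|\le(1+3C\gamma)\rho_0\le\rho .$$
Since $\nabla\varphi(x_{t-1})=Ax_{t-1}$, the iterates are the points $x_t$ for every choice of signs. The Jacobians along them are those of (a). Any evaluation of $(\varphi,\nabla\varphi,\nabla^2\varphi)$ can be answered by reading at most one $E_t$, so the bound from (a) applies. ∎

**(c)** Assume $d\ge2$. Take $A=I/K$, $\theta=0$ and linear steps $J_t=G+(\rho/K)uz^\top$, where $z$ is a uniform unit vector in $u^\perp$. Then
$$\nabla f=(1-1/K)^Ku+\rho(1-1/K)^{K-1}z .$$
A probe reveals one linear measurement of $z$, and we may assume that the probe directions are orthonormal in $u^\perp$. By rotation invariance, after $q\le d-1$ probes the unmeasured part of $z$ has conditional mean zero and expected squared norm $1-q/(d-1)$. Thus $\epsilon^2\ge(\rho/e)^2(1-q/(d-1))$. For $\epsilon\le\rho/4$, this forces $q\ge(d-1)/2$. ∎

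**(d)** Take $A=I/2$ and $\theta=0$. Both $I$ and $0$ are admissible linear steps. The gradient is $u$ if every step is $I$, and it is $0$ if one step is $0$. By Markov's inequality, rounding the output to the nearer of $u$ and $0$ distinguishes these cases with error probability at most $1/4$. On the solver whose steps all equal $I$, each step must therefore be revisited with probability at least $1/2$. ∎
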